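\documentclass[final,3p,times]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{A short proof of robust predefined-time consensus under switching connected topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aldana-L\'opez, G\'omez-Guti\'errez, Defoort, S\'anchez-Torres and Mu\~noz-V\'azquez gave gain conditions under which single integrators with bounded disturbances agree before a prescribed time, on a network that switches among finitely many connected undirected graphs. Their proof rests on a convexity lemma and Jensen's inequality. We show that neither is needed. Keeping only the edge with the largest disagreement yields the same gain as their argument, proportional to the largest number $N$ of edges, and uses only the monotonicity of the nonlinearity. For their particular nonlinearity, a further two-step inequality lowers $N$ to $\sqrt N$. This also proves the theorem with its printed constant, the smallest number of edges. Two corrections to the printed statement are shown to be necessary: the disturbance condition must use the smallest gain, and unequal agent gains lead to a weighted average.
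\end{abstract}

\end{frontmatter}

\section{Introduction}

A consensus protocol is a rule by which the agents of a network bring their states together using only data from their neighbors. Linear protocols do so asymptotically, even when the graph switches among connected topologies~\cite{OM}, and fractional powers give convergence in finite time~\cite{WX}. When a deadline has to be met and the initial states are unknown, one needs a settling time that is bounded uniformly in the initial states. Protocols with this property were built in~\cite{PPS,ZT} from the fixed-time stability theory of Polyakov~\cite{Pol}.

Aldana-L\'opez et al.~\cite{AL} studied protocols based on the function $g(s)=(\alpha s^p+\beta s^q)^k$, with $kp<1<kq$, for which the deadline $T_c$ is a design parameter. Their main result, Theorem~6 of~\cite{AL}, gives consensus before $T_c$ under bounded disturbances and arbitrary switching among connected undirected graphs. (We use the numbering of the arXiv versions throughout.) Its proof differentiates $sg(s)$ twice to establish convexity, applies Jensen's inequality over the edges, and then passes from one norm to another. The authors describe this convexity as essential to their method. The closest later work that we know of is~\cite{AL2}, which treats more general nonlinearities without disturbances and handles this $g$ through the same convexity lemma.

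Our proof rests on a simpler observation. If at most $N$ edge disagreements have Euclidean norm at least $\sqrt N\,V$, then one of them has size at least $V$. That edge alone dissipates $Vg(V)$. One might expect that discarding all the other edges costs a factor $N$ in the gain compared with~\cite{AL}. It costs nothing, because the Lyapunov function can now be scaled by $1/\sqrt N$ where~\cite{AL} scales it by $1/N$.

The statement in~\cite{AL} asks for more than its proof provides, since it is printed with the smallest number of edges in place of the largest. We prove this stronger form too, by a short inequality that replaces $N$ with $\sqrt N$. We also treat unequal agent gains. For these, the disturbance condition and the consensus value in~\cite{AL} have to be corrected, as Example~\ref{ex} shows.

The remaining ingredients are not new. The use of the disagreement norm as a common Lyapunov function, and its weighting by the inverse gains, come from linear consensus theory~\cite{OM}. The absorption of the disturbance by a sign term follows~\cite{AL}. The integral test for the settling time is classical (see~\cite{LLC}), and its value for $g$ was found in~\cite{AL0}. We prove what we use of these.

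Section~\ref{sec:pre} fixes notation. Section~\ref{sec:main} first illustrates the argument on the static-network theorem of~\cite{AL} and then proves the main theorem. Section~\ref{sec:comp} compares the proofs, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Graph theory}

All graphs are simple and undirected, with $n\ge2$ vertices and positive edge weights $a_{ij}$. We write $\E(\X)$ for the edge set of $\X$, $\mathcal N_i$ for the neighbors of $i$, $\one$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. The incidence matrix $D$ has one column for each edge $ij$, with entries $\sqrt{a_{ij}}$ in row $i$, $-\sqrt{a_{ij}}$ in row $j$, and zeros elsewhere. Thus $D^T\one=0$. The Laplacian is $\Q=DD^T$.

If $\X$ is connected, the kernel of $\Q$ is spanned by $\one$. Let $\lambda_2(\X)$ be the smallest positive eigenvalue of $\Q$. Expanding $x$ in an orthonormal eigenbasis gives
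\begin{equation}\label{eq:spec}
\|D^Tx\|^2=x^T\Q x\ \ge\ \lambda_2(\X)\min_{c\in\mathbb R}\|x-c\one\|^2,
\qquad
\|\Q x\|^2\ \ge\ \lambda_2(\X)\,x^T\Q x .
\end{equation}

\subsection{On predefined-time stability}

Fix $\alpha,\beta,p,q,k>0$ with $kp<1<kq$, and put
\begin{equation}\label{eq:g}
g(s)=(\alpha s^p+\beta s^q)^k\quad(s\ge0),\qquad \gamma=\int_0^\infty\frac{ds}{g(s)} .
\end{equation}
The function $g$ is increasing. The substitution $z=(\beta/\alpha)s^{q-p}$ turns $\gamma$ into Euler's Beta integral:
\[
\gamma=\frac{(\alpha/\beta)^{b}}{\alpha^k(q-p)}\int_0^\infty\frac{z^{b-1}\,dz}{(1+z)^k}
=\frac{\Gamma(b)\Gamma(k-b)}{\alpha^k\,\Gamma(k)\,(q-p)}\Big(\frac\alpha\beta\Big)^{b},
\qquad b=\frac{1-kp}{q-p}\in(0,k).
\]
So $\gamma$ is the constant denoted $\gamma(\rho)$ in~\cite{AL,AL0}.

\begin{lemma}\label{lem:time}
Let $T_c>0$, and let $V:[0,\infty)\to[0,\infty)$ be locally absolutely continuous, with $\dot V\le-(\gamma/T_c)\,g(V)$ at almost every time at which $V>0$. Then there is $T<T_c$ such that $V(t)=0$ for all $t\ge T$.
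\end{lemma}

\begin{proof}
At a zero of $V$, which is a minimum, the derivative vanishes if it exists. Hence $V$ is nonincreasing. If $V(t)>0$, then $V$ is positive on $[0,t]$, and dividing by $g(V)$ and integrating gives
\[
t\le\frac{T_c}{\gamma}\int_{V(t)}^{V(0)}\frac{ds}{g(s)}<\frac{T_c}{\gamma}\int_0^{V(0)}\frac{ds}{g(s)}=:T<T_c. \qedhere
\]
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Problem statement}

The agents obey $\dot x_i=u_i+d_i(t)$, $i=1,\dots,n$. The disturbance $\Delta=(d_1,\dots,d_n)^T$ is measurable, and $\|\Delta(t)\|\le L$. The graph at time $t$ is $\X_{\sigma(t)}$, chosen from a family $\X_1,\dots,\X_m$ by a measurable switching signal $\sigma$. No dwell time is assumed.

We say that \emph{consensus is achieved before $T_c$} if for every solution there is $T<T_c$ such that $x_1(t)=\dots=x_n(t)$ for all $t\ge T$. Under disturbances the common value may move, as it does when all $d_i$ equal the same nonzero constant.

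\subsection{Robust predefined-time consensus algorithms}

For $\zeta\ge0$, let $\phi(z)=(g(|z|)+\zeta)\sign z$, applied to vectors entry by entry. The two protocols of~\cite{AL}, with constant gains $\kappa_i>0$, are
\begin{align}
u_i&=\kappa_i\,\phi\Big(\sum_{j\in\mathcal N_i}a_{ij}(x_j-x_i)\Big),\label{eq:A}\\
u_i&=\kappa_i\sum_{j\in\mathcal N_i}\sqrt{a_{ij}}\;\phi\big(\sqrt{a_{ij}}\,(x_j-x_i)\big).\label{eq:B}
\end{align}
A solution is a locally absolutely continuous function on $[0,\infty)$ that satisfies the closed-loop equation, in the matrix form given below, for almost every $t$. Each occurrence of $\sign0$ may take any value in $[-1,1]$, so Filippov solutions are included. Derivatives are taken at almost every time.

Write
\[
S(v)=\sum_e|v_e|\,g(|v_e|).
\]
We have $z\phi(z)=|z|g(|z|)+\zeta|z|$ and $\sum_e|v_e|\ge\|v\|$. Hence every diagonal matrix $C$ whose diagonal entries are at least $\kappa>0$ satisfies
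\begin{equation}\label{eq:diss}
v^TC\phi(v)\ \ge\ \kappa S(v)+\kappa\zeta\|v\| .
\end{equation}

\subsubsection{Convergence analysis under protocol \eqref{eq:A}}

On a fixed graph, the closed loop is $\dot x=-K\phi(\Q x)+\Delta$ with $K=\diag(\kappa_i)$. The following is Theorem~5 of~\cite{AL}. It is not used in the proof of the main theorem.

\begin{theorem}\label{thm:A}
Let $\X$ be a fixed connected graph, $\lambda=\lambda_2(\X)$ and $\kappa=\min_i\kappa_i$. If $\kappa\ge n\gamma/(\lambda T_c)$ and $\kappa\zeta\ge L$, then protocol~\eqref{eq:A} achieves consensus before $T_c$.
\end{theorem}

\begin{proof}
Let $v=\Q x$ and $V=\sqrt{\lambda\,x^T\Q x/n}$, which vanishes exactly at consensus. By~\eqref{eq:spec}, $\|v\|\ge\sqrt n\,V$. So some $|v_i|$ is at least $V$, and $S(v)\ge Vg(V)$. Where $V>0$, inequality~\eqref{eq:diss} gives
\[
\frac n\lambda V\dot V=v^T\dot x\le-\kappa S(v)-(\kappa\zeta-L)\|v\|\le-\kappa Vg(V).
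\]
Lemma~\ref{lem:time} completes the proof.
\end{proof}

\subsubsection{Convergence analysis under protocol \eqref{eq:B}}

The gains are placed in two ways in~\cite{AL}. In the protocol~\eqref{eq:B} they belong to the agents, so $u=-KD\phi(D^Tx)$. In the matrix equation analyzed there they belong to the edges, so $u=-DC\phi(D^Tx)$ with $C$ diagonal. The two agree when all gains are equal. We cover both by writing the closed loop as
\begin{equation}\label{eq:loop}
W\dot x=-DC\phi(D^Tx)+W\Delta,\qquad D=D(\X_{\sigma(t)}),\quad W=\diag(w_i).
\end{equation}
Let $\kappa>0$ be the smallest gain. For agent gains, take $w_i=\kappa/\kappa_i$ and $C=\kappa I$. For edge gains, which may depend on the active graph, take $w_i=1$. In both cases the $w_i$ are constants in $(0,1]$, and the diagonal entries of $C$ are at least $\kappa$.

\begin{theorem}\label{thm:B}
Let $\X_1,\dots,\X_m$ be connected, $\lambda=\min_l\lambda_2(\X_l)$ and $N=\max_l|\E(\X_l)|$. Let $M$ be any number with $M\ge\sqrt N$. In particular, $M=N$ and $M=\min_l|\E(\X_l)|$ are allowed. If the smallest gain $\kappa$ and the parameter $\zeta$ satisfy
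\[
\kappa\ge\frac{M\gamma}{\lambda T_c}\qquad\text{and}\qquad\zeta\ge\frac{L}{\kappa\sqrt\lambda},
\]
then~\eqref{eq:loop} achieves consensus before $T_c$, for every switching signal. If $\Delta=0$, the consensus value is $\sum_iw_ix_i(0)/\sum_iw_i$. This is the average of the initial states when the agent gains are equal or the gains belong to the edges.
\end{theorem}

\begin{proof}
Put
\[
\bar x=\frac{\sum_iw_ix_i}{\sum_iw_i},\qquad\delta=x-\bar x\one,\qquad y=\sqrt{\delta^TW\delta},\qquad v=D^Tx=D^T\delta .
\]
The function $y$ does not depend on the active graph, and it vanishes exactly at consensus. The weighted mean minimizes $c\mapsto\sum_iw_i(x_i-c)^2$, and $w_i\le1$. So $y\le\min_c\|x-c\one\|$, and~\eqref{eq:spec} gives $\|v\|\ge\sqrt\lambda\,y$.

Since $\delta^TW\one=0$ and $\delta^TW\Delta\le Ly$, it follows from~\eqref{eq:diss} that, where $y>0$,
\[
y\dot y=\delta^TW\dot x=-v^TC\phi(v)+\delta^TW\Delta
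\le-\kappa S(v)-(\kappa\zeta\sqrt\lambda-L)\,y\le-\kappa S(v).
\]
In terms of $V=\sqrt{\lambda/N}\,y$, we have shown that
\begin{equation}\label{eq:key}
\|v\|\ge\sqrt N\,V\qquad\text{and}\qquad V\dot V\le-\frac{\kappa\lambda}{N}\,S(v).
\end{equation}

The vector $v$ has at most $N$ entries, so one of them satisfies $|v_e|\ge V$. As $g$ is increasing, this edge alone gives $S(v)\ge Vg(V)$. If $M\ge N$, we conclude that
\[
\dot V\le-\frac{\kappa\lambda}{M}\,g(V)\le-\frac{\gamma}{T_c}\,g(V).
\]
If $\sqrt N\le M<N$, the same conclusion follows from the sharper bound $S(v)\ge\sqrt N\,Vg(V)$ of Lemma~\ref{lem:sqrt}. By Lemma~\ref{lem:time}, consensus is achieved before $T_c$.

The choice $M=\min_l|\E(\X_l)|$ is allowed because a connected graph has at least $n-1$ edges, while $N\le n(n-1)/2\le(n-1)^2$. Finally, if $\Delta=0$, then $\one^TW\dot x=0$, so $\bar x$ is constant and equals the consensus value.
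\end{proof}

\begin{remark}\label{rem:mono}
Theorem~\ref{thm:A}, and Theorem~\ref{thm:B} with $M\ge N$, do not use the formula for $g$. They hold with the same proofs for every continuous nondecreasing $g$ such that $g(0)=0$, $g>0$ on $(0,\infty)$ and $\gamma=\int_0^\infty ds/g(s)<\infty$. For the function~\eqref{eq:g}, Lemma~\ref{lem:sqrt} also replaces $n$ by $\sqrt n$ in the gain condition of Theorem~\ref{thm:A}.
\end{remark}

Theorem~\ref{thm:B} contains Theorem~6 of~\cite{AL}, apart from two assertions that can fail for unequal gains. That theorem defines $\kappa$ as the largest gain, although its proof uses the smallest. It also asserts convergence to the unweighted average for all admissible agent gains.

\begin{example}\label{ex}
Take the path $1$--$2$--$3$ with unit weights, for which $\lambda=1$. Let the agent gains be $(\kappa,\kappa,4\kappa)$, with $\kappa$ as large as desired, so that $(w_1,w_2,w_3)=(1,1,1/4)$.

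Let $L>0$ and $\Delta=(L/2,-L/2,0)^T$, and choose $\zeta=L/(4\kappa)$, as the largest gain would permit. Since $\one^TW\Delta=0$, the mean $\bar x$ is constant. If the agents agreed on a time interval, we would have $0=\dot x_1\ge L/2-\kappa\zeta=L/4$ almost everywhere on it, which is impossible. The same argument applies to the edge gains $\kappa$ on $12$ and $4\kappa$ on $23$.

With the same agent gains, $\Delta=0$ and $x(0)=(0,0,9)^T$, the agents agree on the value $1$, whereas the average is $3$.
\end{example}

\section{Comparison and discussion}\label{sec:comp}

All the proofs in Table~\ref{tab} differentiate a norm of the disagreement, and they differ in how they bound the dissipation $S(v)$. In~\cite{AL}, convexity and Jensen's inequality give
\[
S(v)\ge\|v\|_1\,g\big(\|v\|_1/|\E(\X_l)|\big),\qquad \|v\|_1=\sum_e|v_e| .
\]
The argument of $g$ is then bounded below by the Lyapunov function $\sqrt\lambda\,\|\delta\|/M$. This step uses $M\ge|\E(\X_l)|$ for every $l$, so it supports $M=N$ rather than the printed minimum. The largest edge gives the same constant without convexity, and Lemma~\ref{lem:sqrt} is needed only to go below it.

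\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|l|}
\hline
Proof & Disturbances & Factor $M$ obtained & Bound on $S(v)$ by\\
\hline
\cite[Theorem 6]{AL} & Yes & $N$ & second derivative, Jensen\\
\cite[Theorem 3 with Lemma 4]{AL2} & No & $N^2/\min_l|\E(\X_l)|$ & the same convexity lemma\\
Theorem~\ref{thm:B}, largest edge & Yes & $N$ & monotonicity\\
Theorem~\ref{thm:B} with Lemma~\ref{lem:sqrt} & Yes & $\sqrt N$ & AM--GM, Bernoulli\\
\hline
\end{tabular}
\caption{Proofs of the gain condition $\kappa\ge M\gamma/(\lambda T_c)$ for protocol~\eqref{eq:B} with the nonlinearity~\eqref{eq:g}.}
\label{tab}
\end{table}

When $k=1$, the two powers in $g$ can be estimated separately by standard power-sum inequalities. This is done in~\cite[Lemma~5]{AL2}, where the number of edges moves into a coefficient of the protocol. Lemma~\ref{lem:sqrt} leaves the protocol unchanged and covers every $k>0$, by first reducing the two powers to one.

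The paper~\cite{AL} also states a fixed-time result, with no explicit time bound, for protocol~\eqref{eq:A} on switching networks (its Theorem~4). We do not address that statement.

\section{Conclusion}\label{sec:concl}

For perturbed single integrators on connected undirected switching graphs, predefined-time consensus with a gain proportional to $N$ follows from one energy estimate and the dissipation of a single edge. No convexity is involved. For the nonlinearity~\eqref{eq:g}, a gain proportional to $\sqrt N$ suffices, which includes the constant printed in~\cite{AL}.

\appendix
\section{A useful inequality}

\begin{lemma}\label{lem:sqrt}
Let $g$ be given by~\eqref{eq:g}, let $V>0$, and let $v$ have at most $N$ entries, with $\|v\|\ge\sqrt N\,V$. Then $S(v)\ge\sqrt N\,Vg(V)$.
\end{lemma}

\begin{proof}
Pad $v$ with zeros to length $N$, and put $s_e=|v_e|/V$, so that $\sum_es_e^2\ge N$. Let $\theta=\alpha V^p/(\alpha V^p+\beta V^q)$ and $r=1+k\big(\theta p+(1-\theta)q\big)\ge1$. By the weighted inequality of arithmetic and geometric means,
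\[
\frac{S(v)}{Vg(V)}=\sum_es_e\big(\theta s_e^p+(1-\theta)s_e^q\big)^k\ \ge\ \sum_es_e^r .
\]
By Bernoulli's inequality $z^r\ge1+r(z-1)$, valid for $z\ge0$,
\[
\Big(\sum_es_e^r\Big)^2\ \ge\ \sum_e(s_e^2)^r\ \ge\ \sum_e\big(1+r(s_e^2-1)\big)\ \ge\ N. \qedhere
\]
\end{proof}

\end{document}
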